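# Precision Exponents of Hamiltonian Learning under Calibration Uncertainty beyond Regular References

Claude

*Autonomous unpublished manuscript*

When state preparation and measurement are imperfectly known, a Hamiltonian coefficient may be identified only because the noise must remain completely positive. Pan *et al.* showed that at geometrically regular references its uncertainty is linear or square-root in the error $\delta$ of the estimated generator, and they left the other references open. Here we remove the regularity assumption, for $n$-qubit Markovian dynamics with trusted single-qubit control and a diamond-norm budget on calibration errors. At every reference the uncertainty either stays positive or is asymptotic to $c\,\delta^\kappa$ with $\kappa>0$ rational. As $n$ varies, these exponents are exactly the rationals in $(0,1]$, already for a two-body coupling. The infimum of the exponents on $n$ qubits is $2^{-\Theta(n2^n)}$ for general calibration errors and $2^{-\Theta(n^2)}$ for product errors. A nearest-neighbor chain with bounded terms has exponent $2^{1-n}$. For a bounded, exactly identified coefficient, one nonadaptive procedure gives confidence intervals of optimal expected length up to a constant. This optimality holds when the reference outcome probabilities are bounded below and either shot durations are bounded or the reference dynamics contracts uniformly. On our examples the optimal length from $N$ shots is $\Theta(N^{-\kappa/2})$. All rates are asymptotic at a fixed reference.

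## I. INTRODUCTION

Characterizing a quantum processor means separating its dynamics from errors in state preparation and measurement (SPAM). The separation is never complete, because gauge transformations change the description of a device while preserving all outcome probabilities [1, 2]. For Lindbladians with trusted single-qubit control, Flammia, Sinha, and Tong classified the gauge-invariant coefficients. They also found that positivity of the Kossakowski matrix can identify further Hamiltonian coefficients [3]. Xu, Liu, and Chen described the learnable combinations of parameters and those that become learnable to first order near a known Hamiltonian [4].

The precision of identification by positivity was studied by Pan *et al.* [5]. Under three regularity conditions, their main theorem says that an error $\delta$ in the generator leaves an uncertainty of order $\delta$ or $\sqrt\delta$ in the coefficient. At mixing references they determined the resulting square-root rate, $N^{-1/4}$, up to logarithms. They also gave a nonregular two-qubit reference with lower bounds $\Omega(\delta^{1/4})$ and $\Omega(N^{-1/8})$, and posed the classification of rates beyond regular references as an open problem. Which precision laws are possible, and how slow can they be?

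Here we answer both questions. The possible exponents are exactly the rationals in $(0,1]$, and we determine the logarithm of the worst exponent on $n$ qubits up to a constant factor (Sec. III). The main observation is that a single vanishing noise rate can impose a prescribed system of equations on the gauge parameters. Suitable noise correlations therefore make positivity carry out arithmetic (Sec. IV). We then obtain matching statistical bounds without logarithmic factors, unitality, or a norm bound on the generator (Sec. V).

Several ingredients come from earlier work. The reduction to a positivity problem, and the repair of positivity by depolarizing noise, are from Ref. [5]. After this reduction, rationality of the exponent and its description by arcs are instances of the classical theory of Łojasiewicz exponents [6, 7]. The general lower bound on the exponent is an application of a theorem of Basu and Mohammad-Nezhad [8]. Chains of repeated powers are the standard source of small exponents for polynomial systems [8, 9] and linear matrix inequalities [10]. Encoding multiplication by addition and inversion is known from Ref. [11]. Our contribution is to realize these phenomena on gauge orbits of physical Lindbladians, with exact exponents and at a size that matches the algebraic bound.

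## II. MODEL AND NOTION OF PRECISION

We work in the setting of Ref. [5], which this section restates.

### A. Dynamics and experiments

Let $d=2^n$ and let $P_a$ denote the Hermitian Pauli operators. A generator has the canonical form [12, 13]

$$
L(\rho)=-\frac i2\sum_{a\ne I}h_a[P_a,\rho]+\sum_{a,b\neq I}C_{ab}\Big(P_a\rho P_b-\tfrac12\{P_bP_a,\rho\}\Big). \tag{1}
$$

Every Hermiticity-preserving, trace-annihilating map has a unique form (1). The real numbers $h_a(L)$ and the Hermitian Kossakowski matrix $C(L)$ are linear in $L$, and $L$ is physical exactly when $C(L)\succeq0$. The target is one coefficient $h_P$. We identify maps with their transfer matrices $L_{RQ}=d^{-1}\operatorname{Tr}[R\,L(Q)]$.

A model $M=(L,A,B)$ consists of a physical generator and two channels obeying

$$
\|A-\mathrm{id}\|_\diamond+\|B-\mathrm{id}\|_\diamond\le\varepsilon,\qquad 0<\varepsilon<1. \tag{2}
$$

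One shot applies $A$ to a product state, evolves it under $L$, applies $B$, and ends with a rank-one product measurement. Finitely many trusted single-qubit unitaries may be inserted anywhere between $A$ and $B$. Settings may depend on earlier outcomes.

Class (U) contains all models. Class (P) requires $A$ and $B$ to be tensor products over qubits. Class (L2) requires $L$ to be a sum of physical one- and two-qubit terms.

### B. Gauge freedom and the modulus

Given positive numbers $z_s$ indexed by sets of qubits, with $z_\varnothing=1$, let $S_z$ multiply each Pauli operator of support $s$ by $z_s$. This map commutes with the controls. Hence $(S_zLS_z^{-1},S_zA,BS_z^{-1})$ gives the same outcome probabilities as $M$. We call $z$ a product gauge if $z_s=\prod_{j\in s}z_{\{j\}}$.

Twirling by single-qubit Cliffords turns $A$ and $B$ into channels $\bar A=S_a$ and $\bar B=S_b$. It preserves product form and does not increase the diamond distance from the identity, so the gains $a_s,b_s$ lie in $[l,1]$, where $l=1-\varepsilon$ [5, App. A]. The generator in the readout gauge is $G=\bar BL\bar B^{-1}$. For a reference $M_0=(L_0,A_0,B_0)$ with target $h_{P,0}$, define

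$$
\omega_P(\delta)=\sup\{|h_P(L)-h_{P,0}|:\ M\text{ in the class},\ \|G-G_0\|_{\max}\le\delta\}. \tag{3}
$$

A reference is *contracting* if every controlled reference evolution of duration $T$ multiplies the Hilbert–Schmidt norm of traceless operators by at most $ce^{-\lambda T}$, for fixed $c,\lambda>0$. It has a *probability floor* if all outcomes of all shots have reference probability at least some $\mu>0$. The *mixing* references of Ref. [5] are the unital ones with both properties and $c=1$.

Constants implicit in $\lesssim$, $\asymp$, and rates in $\delta$ or $N$ may depend on $n$, $\varepsilon$, and the reference.

## III. THE PRECISION LAW AT AN ARBITRARY REFERENCE

Let $\mathcal B$ be the set of readout gain vectors $b$ occurring in the class, and put $\mathcal Z=\{(b_{0,s}/b_s)_s:b\in\mathcal B\}$. For $z\in\mathcal Z$ define

$$
L_z=S_zL_0S_z^{-1},\qquad \nu(z)=\max\{0,-\lambda_{\min}C(L_z)\},\qquad g(z)=|h_P(L_z)-h_{P,0}|. \tag{4}
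$$

Thus $\nu$ measures the loss of positivity and $g$ measures the motion of the target.

A *test arc* is a continuous semialgebraic map $\gamma:[0,\theta_0]\to\mathcal Z$ with $\nu(\gamma(0))=0$ and $g(\gamma(\theta))>0$ for $\theta>0$. We write $\operatorname{ord}f=\beta$ when $f(\theta)\asymp\theta^\beta$ as $\theta\downarrow0$.

**Theorem 1** (Precision exponents)**.** *Fix $0<\varepsilon<1$ and class (U) or (P).*

*(a) For every reference and every $P\ne I$, there are $c>0$ and a rational $\kappa\in[0,1]$ such that*

$$
\omega_P(\delta)=(c+o(1))\,\delta^{\kappa}\qquad(\delta\downarrow0). \tag{5}
$$

*The exponent is positive exactly when $\omega_P(0)=0$. In that case*

$$
\kappa=\min\Big(\{1\}\cup\Big\{\frac{\operatorname{ord}(g\circ\gamma)}{\operatorname{ord}(\nu\circ\gamma)}:\gamma\text{ a test arc}\Big\}\Big). \tag{6}
$$

*(b) For all integers $1\le p\le q$, there is a mixing reference with $\dim\ker C(L_0)=1$ at which $h_{Z_1Z_2}$ has exponent $p/q$. It exists on $n$ qubits whenever $2^{n-2}\ge8\log_2q+2$ in class (U), and whenever $n\ge8\log_2q+3$ in class (P).*

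*(c) Let $\kappa_n$ be the infimum of the positive exponents over all $n$-qubit references and targets. Then*

$$
\begin{aligned}
(n-4)2^{n-6}&\le\log_2(1/\kappa_n)\le6(n+1)(2^n+6)&&\text{in class (U)},\ n\ge6,\\
n^2/4-O(n\log n)&\le\log_2(1/\kappa_n)\le6(n+1)(n+7)&&\text{in class (P)}.
\end{aligned} \tag{7}
$$

*The left inequalities are witnessed by mixing references with target $h_{Z_1Z_2}$.*

The theorem of Pan *et al.* says that $\kappa\in\{1/2,1\}$ at regular references. Part (b) shows that, without regularity, the only restrictions valid for all $n$ are those in part (a). In particular, there is no gap between the square-root and linear laws. Part (c) has the same form in both classes: $\log(1/\kappa_n)$ is of order $n$ times the number of gauge parameters.

Appendix A proves (a) and the right inequalities in (7). Appendices B and C give the constructions.

## IV. REFERENCES WITH PRESCRIBED PRECISION

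### A. Positivity as a system of equations

Number the qubits $0,1,\dots,m$, with $m=n-1$, and call qubit $0$ the flag. For $u\subseteq[m]=\{1,\dots,m\}$ put

$$
w_u=z_{\{0,\dots,m\}\setminus u}\big/z_{\{0,\dots,m\}},\qquad w_j=w_{\{j\}}. \tag{8}
$$

For general gauges the $w_u$ with $u\neq\varnothing$ are independent. For product gauges the $w_j$ are independent and $w_u=\prod_{j\in u}w_j$. On $\mathcal Z$ all of them lie in $[l^2,l^{-2}]$.

Every reference we construct has *standard SPAM*: $A_0=B_0$ is the tensor power of the single-qubit depolarizing channel with gain $1-\varepsilon/(4n)$.

**Proposition 1** (Programmable references)**.** *Let $n\ge3$. Let $F=(F_e)$ be a list of at most $3^m$ real linear combinations of the functions $w_u^{\pm1}$ with $|u|$ odd, all vanishing at $w=1$. Let $h(w)$ be $w_1$ or $w_1+w_1^{-1}$. There is a mixing reference with standard SPAM and $\dim\ker C(L_0)=1$ such that, on $\mathcal Z$,*

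$$
h_{Z_1Z_2}(L_z)=h(w),\qquad \nu(z)\asymp|F(w)|^2. \tag{9}
$$

A zero diagonal entry of a positive matrix forces its whole row to vanish, a fact that also drives the identification results of Refs. [3, 5]. We arrange that the entries of one such row are the functions $F_e$. Sums and reciprocals then suffice to compute powers of a small gauge displacement, which yields Theorem 1(b).

These equations have bounded degree. To reach the order in Eq. (7), we add tridiagonal Kossakowski blocks of size $D$ whose smallest eigenvalue vanishes to order $2D-2$. Each block uses a constant number of gauge parameters, while $D$ can be exponential in $n$.

### B. A nearest-neighbor chain

The preceding references use noise of high weight. Exponentially small exponents also occur with local noise.

**Proposition 2** (Chain)**.** *For every $n\ge2$ there is a mixing reference with standard SPAM whose generator is a sum of physical nearest-neighbor terms on a line, each of norm bounded in terms of $\varepsilon$ alone, such that*

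$$
\omega_{Z_1Z_2}(\delta)\asymp\delta^{\,2^{1-n}} \tag{10}
$$

*in each of the classes (U), (P), and (L2).*

On all but the last bond, positivity imposes $w_{j+1}=(w_j+w_j^{-1})/2$, which is Newton's iteration for the square root of one. The last bond tests whether the iterate equals one. Because the iteration converges quadratically, a displacement at the first bond is almost invisible at the last. Appendix D gives the proof.

## V. OPTIMAL CONFIDENCE INTERVALS

Experiments reveal calibration data as well as $G$. We therefore put

$$
\mathsf D(M)=(G,\ \bar BA,\ B\bar A) \tag{11}
$$

and define $\hat\omega_P$ as in Eq. (3), with the constraint $\|\mathsf D(M)-\mathsf D(M_0)\|_{\max}\le\delta$. This modulus also obeys Eq. (5), with a rational exponent $\hat\kappa\in[\kappa,1]$. Moreover, $\hat\kappa>0$ exactly when the exact outcome probabilities identify $h_P$ (Appendix E).

An interval $I_N$ computed from $N$ shots is *uniformly valid* if it covers $h_P$ with probability at least $1-\alpha$ under every model considered.

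**Theorem 2** (Expected length)**.** *Fix class (U) or (P), $0<\alpha<1/2$, and $\tau,H_*>0$. Require uniform validity over the models with $|h_P|\le H_*$. Let $M_0$ satisfy $|h_{P,0}|<H_*$ and $\hat\kappa>0$.*

*(a) A nonadaptive procedure that does not depend on $M_0$, with evolution times at most $\tau$, gives uniformly valid intervals with $\mathbb E_0|I_N|=O(N^{-\hat\kappa/2})$.*

*(b) Suppose that $M_0$ has a probability floor, and that either $M_0$ is contracting or all shot durations are bounded by a constant. Then every adaptive protocol with uniformly valid intervals has $\mathbb E_0|I_N|=\Omega(N^{-\hat\kappa/2})$.*

Passing from a modulus to a statistical rate is a standard method [14–16]. The logarithms in Ref. [5] arise from numerical differentiation and from a failure probability of order $1/N$. We replace differentiation by an exact integral identity, in the spirit of integrated equations of motion [17], and we bound the expected length by a second moment.

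**Corollary 1** (Sharp rates)**.** *In the setting of Theorem 2, the optimal expected length is $\Theta(N^{-\kappa/2})$ at each of the following references:*

1. *those constructed for Theorem 1(b), Theorem 1(c), and Proposition 2;*
2. *the regular mixing references of Ref. [5];*
3. *the two-qubit reference with zero coupling of Ref. [5, Remark 1], in class (U), for which $\kappa=1/4$.*

Every rate $N^{-\beta}$ with rational $\beta\in(0,1/2]$ is thus optimal at some reference. The chain has rate $N^{-2^{-n}}$, and the lower bound $N^{-1/8}$ of Pan *et al.* is sharp.

## VI. DISCUSSION

The two laws found at regular references belong to a family indexed by all rationals in $(0,1]$. Identification by positivity always gives a power law at fixed size. However, the power can deteriorate exponentially along a chain, and doubly exponentially under general noise and calibration errors. For the boundary invariants considered in Ref. [3], exact identification and locality alone therefore cannot guarantee a shot count polynomial in the inverse precision with a degree independent of $n$, at least in the present experiment class.

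Our references are finely tuned, and the results do not describe how often slow rates arise on hardware. We have not determined the complete list of exponents at a fixed $n$, even $n=2$. We also leave open whether $2^{-\Theta(n)}$ is the worst exponent for nearest-neighbor generators.

## Appendix A: Proof of the precision law

We reduce the modulus to the functions in Eq. (4), prove Theorem 1(a) and the right inequalities in Eq. (7), and record two tools for computing exponents.

*The gauge domain.* A twirled readout $S_b$ is itself admissible together with $A=\mathrm{id}$. Hence $\mathcal B$ consists of the $b$ with entries in $[l,1]$, of product form in class (P), for which $S_b$ is a channel within diamond distance $\varepsilon$ of the identity.

Write $S_b(\rho)=\sum_ap_aP_a\rho P_a$, where the $p_a$ are affine in $b$. The conditions are $p_a\ge0$ and $2(1-p_I)\le\varepsilon$. In class (U), $\mathcal B$ is therefore a polytope. In class (P), it is parametrized by the $b_j\in[l,1]$ with $\prod_j(1+3b_j)/4\ge1-\varepsilon/2$. In both cases $\mathcal Z$ is compact and semialgebraic.

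Let $\mathcal D(\rho)=\operatorname{Tr}(\rho)I/d$. Adding $t\mathbb 1$ to $C$ adds $4^nt(\mathcal D-\mathrm{id})$ to $L$, and this term commutes with every $S_z$. Define

$$
\Gamma(t)=\max\{g(z):z\in\mathcal Z,\ \nu(z)\le t\}.
$$

The next lemma is the reduction of Ref. [5, Eq. (D2)], with the exact domain $\mathcal Z$ on both sides.

**Lemma 1.** *There is a constant $c$ such that, for all $\delta\ge0$,*

$$
\max\{\Gamma(4^{-n}\delta),\,l\delta\}\le\omega_P(\delta)\le\Gamma(c\delta)+c\delta. \tag{A1}
$$

*Proof.* Suppose $\|G-G_0\|_{\max}\le\delta$, and put $z=b_0/b$. Then $L-L_z=\bar B^{-1}(G-G_0)\bar B$ has entries at most $\delta/l$. Linearity of $C$ and $h_P$, together with $C(L)\succeq0$, gives $\nu(z)\le c\delta$ and $|h_P(L)-h_P(L_z)|\le c\delta$.

Conversely, let $z=b_0/b\in\mathcal Z$ and $\nu(z)\le t$. The model $(L_z+4^nt(\mathcal D-\mathrm{id}),\mathrm{id},S_b)$ is in the class. Its target is $h_P(L_z)$, and it has $\|G-G_0\|_{\max}=4^nt$.

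Finally, increasing $h_P$ by $l\delta$ at fixed SPAM changes each entry of $L$ by at most $l\delta$, and each entry of $G$ by at most $\delta$. □

*Power law.* We use the following standard facts [18, 19].

- Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic.
- A positive semialgebraic function on $(0,\delta_0)$ equals $(c+o(1))\delta^\beta$ as $\delta\downarrow0$, with $c>0$ and $\beta$ rational.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A bounded semialgebraic curve on $(0,\delta_0)$ is continuous near $0$ and extends continuously to $0$.

The supremum in Eq. (3) runs over a semialgebraic family of pairs $(L,b)$, so $\omega_P$ is semialgebraic. By Lemma 1 it is bounded near zero and at least $l\delta$. This gives Eq. (5) with $0\le\kappa\le1$. Compactness gives $\Gamma(t)\to\Gamma(0)$, so $\omega_P(\delta)\to\Gamma(0)=\omega_P(0)$. Hence $\kappa>0$ exactly when $\omega_P(0)=0$.

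*Arcs.* Assume $\Gamma(0)=0$. If $\Gamma$ vanishes near zero, there are no test arcs, and Lemma 1 gives $\kappa=1$.

Otherwise $\Gamma(t)\asymp t^\beta$ for some $\beta>0$, and $\kappa=\min\{1,\beta\}$. On a test arc we have $g\le\Gamma(\nu)\lesssim\nu^\beta$, so the ratio in Eq. (6) is at least $\beta$. A semialgebraic choice $\gamma(t)$ of maximizers for $\Gamma(t)$ is a test arc with $g\asymp t^\beta$ and $\nu\le t$. Its ratio is at most $\beta$. This proves part (a).

*A lower bound on positive exponents.* We use Ref. [8, Theorem 1], which states the following. Let $E\subset\mathbb R^k$ be compact, and let $f_1,f_2:E\to\mathbb R$ be continuous with $f_1^{-1}(0)\subseteq f_2^{-1}(0)$. Suppose that $E$ and both graphs are defined by quantifier-free formulas in finitely many polynomials of degree at most $d_*$, where $d_*\ge2$. Then $|f_2|^{N_*}\le c|f_1|$ on $E$ for some $c$ and some $N_*\le(8d_*)^{2(k+7)}$.

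Take the independent readout gains as variables, so that $k=2^n-1$ in class (U) and $k=n$ in class (P). Let $\pi>0$ be their product. The entries of $L_z$ are $(G_0)_{RQ}\,b_{\operatorname{supp}Q}/b_{\operatorname{supp}R}$, and they vanish for $R=I$. Hence the entries of $\pi\,(C(L_z)+y\mathbb 1)$ are polynomials in $(b,y)$. Their degree is at most $2^n$ in class (U) and at most $2n\le2^n$ in class (P).

The equation $y=\nu$ holds exactly when $y\ge0$, all principal minors of this matrix are nonnegative, and either $y$ or the determinant is zero. These polynomials have degree at most $8^n$. So do those defining the domain and the graph of $g$.

If $\kappa>0$, then $\nu=0$ implies $g=0$. Applying the theorem with $f_1=\nu$, $f_2=g$, and $d_*=8^n$, and then Lemma 1, gives $\log_2(1/\kappa)\le6(n+1)(k+7)$. These are the right inequalities in Eq. (7).

*Two tools.* Call $z$ *compensable* if $(S_zA_0,B_0S_z^{-1})$ is an admissible SPAM pair of the class. Such a $z$ lies in $\mathcal Z$.

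Standard SPAM uses at most $3\varepsilon/4$ of the budget and has strictly positive Pauli probabilities. It therefore has a probability floor. By continuity, it also makes every $z$ near $1$ compensable, provided $z$ is a product gauge in class (P).

**Lemma 2.** *Let $0<\beta\le1$, and suppose $g\lesssim\nu^\beta$ on $\mathcal Z$. Suppose also that for all small $t>0$ there is a compensable $z$ with $\nu(z)\lesssim t$ and $g(z)\gtrsim t^\beta$. Then $\kappa=\hat\kappa=\beta$.*

*Proof.* Lemma 1 gives $\hat\omega_P\le\omega_P\lesssim\delta^\beta$. The model $(L_z+4^n\nu(z)(\mathcal D-\mathrm{id}),S_zA_0,B_0S_z^{-1})$ has the reference values of $\bar BA$ and $B\bar A$, and $\|G-G_0\|_{\max}=4^n\nu(z)$. Hence $\hat\omega_P\gtrsim\delta^\beta$. □

**Lemma 3.** *Let $C$ range over a bounded set of Hermitian matrices with $C_{aa}=0$, and put $\nu=\max\{0,-\lambda_{\min}C\}$. Then $|C_{ab}|^2\lesssim\nu$ for all $b$. If deleting row and column $a$ leaves a matrix $\succeq\mathbb 1$, then also $\nu\le\sum_b|C_{ab}|^2$.*

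*Proof.* The two-by-two minors of $C+\nu\mathbb 1$ give $|C_{ab}|^2\le\nu(C_{bb}+\nu)$. For $t=\sum_b|C_{ab}|^2$, the Schur complement of $C+t\mathbb 1$ at position $a$ is at least $t-\sum_b|C_{ab}|^2=0$. □

## Appendix B: Programmable references and rational exponents

We introduce maps that transform by a scalar under every gauge, assemble them to prove Proposition 1, and deduce Theorem 1(b).

### 1. Building blocks

The process matrix $\chi$ of a map is defined by $\rho\mapsto\sum_{a,b}\chi_{ab}P_a\rho P_b$, where the labels include $I$. Tensor products of maps correspond to tensor products of process matrices. For a map of the form (1), $C$ is $\chi$ with its identity row and column deleted, and $h_P=2\operatorname{Im}\chi_{IP}$. We write $a\oplus b$ for the label of $P_aP_b$.

On one qubit, give $I$ weight $0$ and $X,Y,Z$ weight $1$. A map has *type* $(x,y)$ if its only nonzero transfer entries have output weight $x$ and input weight $y$. We use the following process matrices.

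| Matrix | Map | Type |
|---|---|---|
| $\mathbb 1$ | $2\operatorname{Tr}(\rho)I$ | $(0,0)$ |
| $\mathsf N^+_\sigma$ | $2\operatorname{Tr}(\sigma\rho)I$ | $(0,1)$ |
| $\mathsf N^-_\sigma$ | $2\operatorname{Tr}(\rho)\sigma$ | $(1,0)$ |
| $\mathsf N^0_\sigma$ | $-i[\sigma,\rho]$ | $(1,1)$ |
| $\mathsf N'$ | $X\rho Y+Y\rho X$ | $(1,1)$ |
| $\Theta_a$ | $P_a\rho P_a-Z\rho Z$ | $(1,1)$ |

Here $\sigma\in\{X,Y,Z\}$ and $a\in\{I,X,Y\}$. Evaluating the maps on $I,X,Y,Z$ shows that

$$
\begin{aligned}
\mathsf N^\pm_Z&=|I\rangle\langle Z|+|Z\rangle\langle I|\pm i\big(|X\rangle\langle Y|-|Y\rangle\langle X|\big),\\
\mathsf N^0_Z&=i\big(|I\rangle\langle Z|-|Z\rangle\langle I|\big),\qquad \mathsf N'=|X\rangle\langle Y|+|Y\rangle\langle X|,\\
\Theta_a&=|a\rangle\langle a|-|Z\rangle\langle Z|.
\end{aligned} \tag{B1}
$$

The other values of $\sigma$ follow by cyclic permutation. All these matrices are Hermitian.

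Consider a tensor product of these maps whose flag factor has type $(1,1)$. It annihilates the identity and has traceless output. Let $u$ be the set of qubits with output weight $0$, and $u'$ the set with input weight $0$. Conjugation by $S_z$ multiplies the map by $w_u/w_{u'}$, which we call its *multiplier*.

For a label $f$ and $u\subseteq\operatorname{supp}f$, let $\mathsf N^\pm_{f,u}$ have factor $\mathsf N^\pm_{f_j}$ on $u$, factor $\mathsf N^0_{f_j}$ on $\operatorname{supp}f\setminus u$, and factor $\Theta_I$ elsewhere. This matrix has three properties:

- its nonzero entries $(a,b)$ satisfy $a\oplus b=f$;
- its $(I,f)$ entry is $i^{|\operatorname{supp}f|-|u|}$;
- for $f$ a label on $[m]$, its multiplier is $w_u^{\pm1}$.

### 2. Proof of Proposition 1

Write $F_e=\sum_{u,\pm}\alpha^\pm_{e,u}w_u^{\pm1}$, and choose distinct labels $f_e\in\{X,Y,Z\}^m$. Put

$$
\mathsf E=\sum_{e,u,\pm}(-1)^{(|u|-1)/2}\alpha^\pm_{e,u}\,\mathsf N^\pm_{f_e,u}.
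$$

Put $\mathsf T=\frac12\mathsf N^+_{Z_1Z_2,\{1\}}$, and add $\frac12\mathsf N^-_{Z_1Z_2,\{1\}}$ to it if $h=w_1+w_1^{-1}$. Set $\mathsf K=0$ for now; Appendix C will use this term. Let $\mathcal X$ have process matrix

$$
\Theta_I\otimes\mathsf T+\Theta_X\otimes\mathsf E+\Theta_Y\otimes\mathsf K, \tag{B2}
$$

and define

$$
L_0(\rho)=\mathcal X(\rho)+\sum_{a\ne I}\lambda_a(P_a\rho P_a-\rho). \tag{B3}
$$

The rate of the label $X_0=X\otimes I^{\otimes m}$ is zero. All other rates equal a large constant $\Lambda$.

The sum in Eq. (B3) has a diagonal transfer matrix, so it is gauge invariant. Conjugating $\mathcal X$ inserts the multipliers into $\mathsf T,\mathsf E,\mathsf K$ and gives matrices $\mathsf T(w),\mathsf E(w),\mathsf K(w)$ with zero diagonal. Thus $C(L_z)$ has diagonal $(\lambda_a)$ and is block diagonal in the flag label. The off-diagonal parts of the blocks $I,X,Y,Z$ come from $\mathsf T(w)$, $\mathsf E(w)$, $\mathsf K(w)$, and minus their sum, respectively.

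The $(I,Z_1Z_2)$ entry of $\mathsf T(w)$ is $ih(w)/2$, which gives the target. Row $X_0$ of $C(L_z)$ contains the entries $i^{m-1}F_e(w)$ and is otherwise zero. For large $\Lambda$, deleting this row and column leaves a matrix $\succeq\mathbb 1$ throughout $\mathcal Z$. Lemma 3 now gives $\nu\asymp|F|^2$. At $w=1$ the row vanishes, so $L_0$ is physical with a one-dimensional Kossakowski kernel.

It remains to check mixing. The generator is unital. Each Pauli $Q\ne I$ anticommutes with a label of rate $\Lambda$: one with flag $Z$ if $Q\neq Z_0$, and any label other than $X_0$ with flag $X$ if $Q=Z_0$. The sum in Eq. (B3) therefore has eigenvalues at most $-2\Lambda$ on traceless operators. Taking $2\Lambda\ge\|\mathcal X\|_{2\to2}+1$ gives $\operatorname{Re}\langle O,L_0O\rangle\le-\|O\|_2^2$ for traceless $O$. The controls preserve this norm, so the reference is mixing. □

### 3. Proof of Theorem 1(b)

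Each variable below is a separate $w_u$ with $|u|$ odd. In class (P) we use only singletons. There are $2^{n-2}$ such variables in class (U) and $n-1$ in class (P).

Reserve a unit variable $w_*$ and include $w_*-w_*^{-1}$ in $F$. Then $w_*=1+O(|F|)$. Reserve a second variable and write it as $1+\xi$.

A *gate* takes two existing variables $x,y$, possibly equal. It introduces new variables $s,x'$ and appends to $F$ the functions

$$
s+w_*-x-y,\qquad x'-2w_*-\frac1s+\frac1x+\frac1y.
$$

Both vanish at $w=1$. Since $s=x+y-1+O(|F|)$, we have on $\mathcal Z$

$$
x'-1=\frac{s+1}{s}-\frac{x+y}{xy}+O(|F|)=\frac{x+y}{xys}\,(x-1)(y-1)+O(|F|). \tag{B4}
$$

The prefactor is positive, bounded, and bounded away from zero.

Give $1+\xi$ degree one, and let a gate add the degrees of its inputs. By induction, a variable of degree $e$ equals $1+\mu\xi^e+O(|F|)$, where $\mu$ is a positive function with $\mu\asymp1$.

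Binary exponentiation produces variables $x_p$ and $x_q$ of degrees $p$ and $q$ with at most $4\log_2q$ gates. Append the last function $x_q-w_*$. We have used at most $8\log_2q+2$ variables and equally many functions. Assign the variables so that $x_p=w_1$, and apply Proposition 1 with $h=w_1+w_1^{-1}$. Then $g=(x_p-1)^2/x_p$.

The last function gives $|\xi|^q\lesssim|F|$. Since $p\le q$, it follows that $|x_p-1|\lesssim|F|^{p/q}$. Hence $g\lesssim\nu^{p/q}$.

Conversely, take $w_*=1$ and a small $\xi>0$, solve all gates exactly, and set unused variables to one. This gauge tends to $1$ as $\xi\to0$, so it is compensable. It has $\nu\asymp\xi^{2q}$ and $g\asymp\xi^{2p}$. Lemma 2 gives $\kappa=\hat\kappa=p/q$. □

## Appendix C: The slowest references

We prove the left inequalities in Eq. (7). We first add a matrix inequality to the construction of Appendix B, then build a block with high-order contact, and finally link many such blocks.

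### 1. Adding a matrix inequality

Split $[m]$ into a control register $U$ and an address register $V$. For nonempty $r\subseteq V$, let $\mathcal S_r$ be the real span of the tensor products over $r$ of $|X\rangle\langle X|$, $|Y\rangle\langle Y|$, and $\mathsf N'$. Order $\{X,Y\}^r$ by a Gray code, so that consecutive words differ in one letter. Then $\mathcal S_r$ contains every real symmetric tridiagonal matrix.

The *lift* $\mathsf Q\mapsto\mathsf Q^\uparrow$ is the linear map on $\mathcal S_r$ that replaces the factors $|X\rangle\langle X|$ and $|Y\rangle\langle Y|$ by $\Theta_X$ and $\Theta_Y$, and places $\mathbb 1$ on $v=V\setminus r$. Its terms have type $(1,1)$ on $r$ and type $(0,0)$ on $v$.

Let $\mathcal H_{r'}$ be the span of the address labels with letters $X,Y$ on $r'$ and $I$ elsewhere. By Eq. (B1), this subspace is invariant under $\mathsf Q^\uparrow$, and

$$
\mathsf Q^\uparrow\big|_{\mathcal H_{r'}}=\begin{cases}\mathsf Q\otimes\mathbb 1,&r\subseteq r',\\0,&\text{otherwise.}\end{cases} \tag{C1}
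$$

For a two-element set $u\subseteq U$, put $\zeta_{u,r}=w_{u\cup v}/w_v$. On $\mathcal Z$ this ratio lies in $[l^2,l^{-2}]$.

**Lemma 4.** *Let $F$ and $h$ be as in Proposition 1. Let $\Delta\succeq0$ be diagonal in the address labels, and let $\mathsf W(w)$ be a finite sum of terms $(\zeta_{u,r}^{\pm1}-1)\mathsf Q^\uparrow$ with $\mathsf Q\in\mathcal S_r$. There is a mixing reference with standard SPAM and target $h(w)$ such that, on $\mathcal Z$,*

$$
\nu\asymp|F(w)|^2+\max\{0,-\lambda_{\min}(\Delta+\mathsf W(w))\}. \tag{C2}
$$

*Proof.* Let $f=Z\cdots Z$ on $U$, and put $\phi=i^{|U|-2}$. The matrices $\mathsf N^\pm_{f,u}$ and $\mathsf N_{f,\varnothing}$ on $U$ have $(I,f)$ entries $\phi$ and $-\phi$.

In Eq. (B2), let $\mathsf K$ be $\Lambda_0\,\mathsf N_{f,\varnothing}\otimes\mathbb 1$ plus one summand

$$
(\mathsf N^\pm_{f,u}+\mathsf N_{f,\varnothing})\otimes\mathsf Q^\uparrow
$$

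for each term of $\mathsf W$. The part containing $\mathsf N^\pm_{f,u}$ has multiplier $\zeta_{u,r}^{\pm1}$. All parts containing $\mathsf N_{f,\varnothing}$ have multiplier one.

On labels with flag $Y$ and control label $I$ or $f$, replace the rates $\Lambda$ by $\Lambda_0+\Delta$. Since $\mathsf K(w)$ connects a control label $a$ only to $a\oplus f$, these labels form a direct summand of $C(L_z)$, equal to

$$
\begin{pmatrix}\Lambda_0+\Delta&\phi\,(\mathsf W-\Lambda_0)\\ \bar\phi\,(\mathsf W-\Lambda_0)&\Lambda_0+\Delta\end{pmatrix}.
$$

This matrix is unitarily equivalent to $(\Delta+\mathsf W)\oplus(2\Lambda_0+\Delta-\mathsf W)$. Choose $\Lambda_0$ so that the second summand is positive on $\mathcal Z$, and then choose $\Lambda$ large. The other blocks, the target, and mixing are treated as in Proposition 1. Since $\mathsf W(1)=0$, the reference is physical. □

### 2. A block with high-order contact

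For $D\ge2$ and $\zeta=1+\xi>0$, let $W_D(\zeta)$ be the tridiagonal matrix of the real quadratic form

$$
\zeta^{-1}\Big[\sum_{j=2}^D(x_j-\xi x_{j-1})^2-\tfrac14x_D^2\Big]. \tag{C3}
$$

Its entries are linear combinations of $1,\zeta,\zeta^{-1}$. Hence $W_D(\zeta)-W_D(1)=(\zeta-1)\mathsf Q^++(\zeta^{-1}-1)\mathsf Q^-$ with tridiagonal $\mathsf Q^\pm$. The matrix $W_D(1)$ is diagonal and nonnegative.

**Lemma 5.** *On each compact set of positive $\zeta$, $\lambda_{\min}W_D(\zeta)\le-c\,\xi^{2D-2}$ for some $c>0$. For $0\le\xi\le1/2$, $\lambda_{\min}W_D(\zeta)\ge-\xi^{2D-2}/2$.*

*Proof.* The test vector $x_j=\xi^{j-1}$ gives the first bound. For the second, put $y_j=x_j-\xi x_{j-1}$, so that $x_D=\xi^{D-1}x_1+\sum_{j=2}^D\xi^{D-j}y_j$. The Cauchy–Schwarz inequality gives $x_D^2\le2\xi^{2D-2}x_1^2+4\sum_jy_j^2$. Substitute this in Eq. (C3) and use $\zeta\ge1$. □

### 3. Linking the blocks

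We use $k$ stages. Stage $i$ has a size $D_i\ge2$ and two multipliers $\zeta_i,\eta_i$. Let $c_0$ be a common Lipschitz constant, in operator norm, for the $W_{D_i}$ on $[l^2,l^{-2}]$, and put $K=c_0+1$. We apply Lemma 4 with $h=w_1$ and

$$
\mathsf W(w)=\sum_{i=1}^k\big[W_{D_i}(\zeta_i)-W_{D_i}(1)+K(\eta_i-1)\mathbb 1_{D_i}\big]^\uparrow. \tag{C4}
$$

Each stage has a set of $D_i$ address labels, on which we set $\Delta=W_{D_i}(1)$. On all remaining labels, $\Delta$ is a constant larger than $\max_{\mathcal Z}\|\mathsf W\|$.

*Class (U).* Take $U=\{1,2,3\}$, so that $|V|=n-4\ge2$. Let $r_1,\dots,r_k$ be the nonempty subsets of $V$ whose complements $v_i=V\setminus r_i$ have odd size, listed in order of nonincreasing size. Stage $i$ is lifted from $\mathcal S_{r_i}$, has $D_i=2^{|r_i|}$, and uses the labels of $\mathcal H_{r_i}$.

Abbreviate $x_i=w_{\{1,2\}\cup v_i}$ and $y_i=w_{\{1,3\}\cup v_i}$. Put $\zeta_i=x_i/w_{v_i}$ and $\eta_i=y_i/w_{v_i}$. Let $F$ consist of the $2k+1\le3^m$ functions

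$$
w_{v_i}-w_{v_i}^{-1}\ \ (i\le k),\qquad y_i-x_{i+1}\ \ (i<k),\qquad y_k-w_{v_k},\qquad w_1-x_1.
$$

The variables appearing here are indexed by distinct sets of odd size. By Eq. (C1), a stage $j\ne i$ acts on $\mathcal H_{r_i}$ only if $r_j\subsetneq r_i$, which forces $j>i$.

*Class (P).* Take $k=\lfloor n/2\rfloor$ and $U=\{1,\dots,k+2\}$, so that $|V|=n-k-3$. Put $D_i=D=\lfloor2^{|V|}/k\rfloor$, which is at least two for large $n$. Place the stages on disjoint segments of the Gray code of $\{X,Y\}^V$, extend each by zero, and lift from $\mathcal S_V$. No stage acts on the labels of another.

Put $\zeta_i=w_iw_{k+2}$ and $\eta_i=w_{i+1}w_{k+2}$. Let $F$ consist of $w_{k+1}-w_{k+1}^{-1}$ and $w_{k+2}-w_{k+2}^{-1}$.

*Common properties.* In both classes, $\Delta+\mathsf W$ is the direct sum of a positive block and the $k$ blocks

$$
W_{D_i}(\zeta_i)+K(\eta_i-1)\mathbb 1+\mathsf R_i,\qquad \|\mathsf R_i\|\le\sum_{j>i}\big(c_0|\zeta_j-1|+K|\eta_j-1|\big). \tag{C5}
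$$

The choice of $F$ gives

$$
|w_1-\zeta_1|+\sum_{i<k}|\eta_i-\zeta_{i+1}|+|\eta_k-1|\lesssim|F|. \tag{C6}
$$

Put $e_i=2D_i-2$ and $\beta=(2e_1\cdots e_k)^{-1}$. We show that $\kappa=\hat\kappa=\beta$.

*Upper bound on the target motion.* Since $g$ is bounded, we may assume $\nu\le1$. Write $\xi_i=\zeta_i-1$. By Eq. (C2), $|F|\lesssim\sqrt\nu$, and each block in Eq. (C5) has smallest eigenvalue at least $-O(\nu)$. Weyl's inequality, Lemma 5, and Eq. (C6) give

$$
|\xi_i|^{e_i}\lesssim\sqrt\nu+\sum_{i<j\le k}|\xi_j|.
$$

Downward induction yields $|\xi_i|\lesssim\nu^{1/(2e_i\cdots e_k)}$. Hence $g=|w_1-1|\lesssim\nu^\beta$.

*A matching path.* For small $\theta>0$, put $\xi_1=\theta$ and $\xi_{i+1}=\xi_i^{e_i}$ for $i\le k$. Choose the gauge so that

$$
w_1=1+\theta,\qquad \zeta_i=1+\xi_i,\qquad \eta_i=1+\xi_{i+1}.
$$

In class (U) we do this with every $w_{v_i}=1$, and in class (P) with $w_{k+2}=1$. Unused independent variables are set to one.

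Only one component of $F$ is then nonzero, and it is $O(\xi_{k+1})$. By Lemma 5, block $i$ has smallest eigenvalue at least

$$
\big(-\tfrac12+K-c_0\big)\xi_{i+1}-O(\xi_{i+1}^2),
$$

which is positive for small $\theta$. Therefore $\nu\lesssim\xi_{k+1}^2=\theta^{1/\beta}$, while $g=\theta$. The gauge tends to $1$, so Lemma 2 gives $\kappa=\hat\kappa=\beta$.

*Counting.* Since $e_i\ge D_i$, we have $\log_2(1/\kappa)\ge\sum_i\log_2D_i$. In class (U), each element of $V$ belongs to $2^{|V|-2}$ of the sets $r_i$, so this sum is $(n-4)2^{n-6}$. In class (P), it is $k\log_2D=n^2/4-O(n\log n)$. This completes the proof of Theorem 1. □

## Appendix D: The nearest-neighbor chain

We prove Proposition 2. Here the qubits are $1,\dots,n$, there is no flag, and $w_j=z_{[n]\setminus\{j\}}/z_{[n]}$. We omit the subscript $Z$ in Eq. (B1).

*The reference.* On bond $(j,j+1)$ use the process matrix

$$
\chi_j=\begin{cases}\frac12(\mathsf N^+-\mathsf N^-)\otimes\mathsf N'-\mathsf N'\otimes\mathsf N^+,&j\le n-2,\\[2pt] \frac12(\mathsf N^++\mathsf N^-)\otimes\mathsf N',&j=n-1.\end{cases}
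$$

On the first bond add $\frac12\mathsf N^+\otimes\mathsf N^0$. Every term has a factor of type $(1,1)$, so it annihilates the identity and the trace. On every bond add Pauli noise of rate $\Lambda$ for each two-qubit label other than $II$ and $XX$.

A product gauge multiplies a factor $\mathsf N^\pm$ on qubit $j$ by $w_j^{\pm1}$. Row $XX$ of bond $j$ then has just one possibly nonzero entry. It lies in column $YY$ and equals $iF_j$, where

$$
F_j=\tfrac12(w_j+w_j^{-1})-w_{j+1}\quad(j\le n-2),\qquad F_{n-1}=\tfrac12(w_{n-1}-w_{n-1}^{-1}). \tag{D1}
$$

The $(II,ZZ)$ entry of the first bond is $iw_1/2$.

Choose $\Lambda$, depending only on $\varepsilon$, so that each bond's Kossakowski matrix with row and column $XX$ deleted is $\succeq\mathbb 1$ for all multipliers in $[l^2,l^{-2}]$. At $w=1$ every bond is then physical and unital. It stays so when its single-qubit rates are lowered by one. Unital channels do not increase the Hilbert–Schmidt norm, and the removed noise strictly contracts traceless operators. Hence the reference is mixing.

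*Upper bound for general gauges.* Fix bond $j$ and decompose the identity map on the other qubits as $\sum_Q\Pi_Q$, where $\Pi_Q$ projects onto the Pauli operator $Q$. The process matrix of $\Pi_Q$ is diagonal, with entries $4^{2-n}\epsilon(R,Q)$, where $\epsilon=\pm1$ is the commutation sign.

On the summand containing $\Pi_Q$, the multipliers are $w^Q_i=z_{s\setminus\{i\}}/z_s$ for $i=j,j+1$, where $s=\{j,j+1\}\cup\operatorname{supp}Q$. Only bond $j$ contributes to entries with $a\oplus b=Z_jZ_{j+1}$. The process matrix of $L_z$ therefore satisfies

$$
\chi_{XX\otimes R,\,YY\otimes R}=i\,4^{2-n}\sum_Q\epsilon(R,Q)F_j(w^Q),
$$

and, on the first bond,

$$
\chi_{II\otimes R,\,ZZ\otimes R}=\tfrac i2\,4^{2-n}\sum_Q\epsilon(R,Q)\,w_1^Q.
$$

The labels $XX\otimes R$ have zero rate, as do the labels $ZZ\otimes R$ with $R\ne I$. By Lemma 3, all displayed entries are $O(\sqrt\nu)$, except the second at $R=I$, which equals $ih_{Z_1Z_2}(L_z)/2$.

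Invert the character sums and take $Q$ of full weight. This gives

$$
F_j(w)=O(\sqrt\nu),\qquad h_{Z_1Z_2}(L_z)=w_1+O(\sqrt\nu).
$$

Thus $w_{n-1}-1=O(\sqrt\nu)$, and for $j\le n-2$,

$$
w_{j+1}-1=\frac{(w_j-1)^2}{2w_j}+O(\sqrt\nu).
$$

Downward induction gives $|w_j-1|\lesssim\nu^{2^{j-n}}$, so $g\lesssim\nu^{2^{1-n}}$. Lemma 1 proves the upper bound in class (U), and hence in its subclasses.

*Lower bound.* Take the product gauge with $w_1=1+\theta$, with $F_j=0$ for $j\le n-2$, and with $w_n=1$. It is compensable for small $\theta>0$, and it moves the target by $\theta$. All bonds but the last remain physical.

By Lemma 3, the last bond becomes physical after adding $t=F_{n-1}^2\asymp\theta^{2^{n-1}}$ to its fifteen rates. With the compensating SPAM channels, the resulting model belongs to both (P) and (L2). It changes $G$ by $O(t)$ and leaves $\bar BA$ and $B\bar A$ fixed. Hence $\omega_P\ge\hat\omega_P\gtrsim\delta^{2^{1-n}}$ in all three classes. □

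## Appendix E: Confidence intervals

We establish the properties of $\hat\kappa$, prove Theorem 2, and deduce Corollary 1.

*The exponent.* Complete positivity, product form, and the budget (2) are semialgebraic conditions, so $\hat\omega_P$ is semialgebraic. The last perturbation in the proof of Lemma 1 keeps SPAM fixed, which gives $l\delta\le\hat\omega_P(\delta)\le\omega_P(\delta)$. Thus $\hat\omega_P$ obeys Eq. (5) with a rational $\hat\kappa\in[\kappa,1]$.

Models with $\|G-G_0\|_{\max}\le1$ form a compact set, so $\hat\kappa>0$ exactly when $\hat\omega_P(0)=0$. Equations (E1) and (E3) below show that two models have equal $\mathsf D$ exactly when all their outcome probabilities agree.

### 1. Proof of Theorem 2(a)

Twirled experiments implement $T(t)=\bar Be^{tL}\bar A=e^{tG}T(0)$. Let $J$ be the average of $T(t)$ over a random $t\in[0,\tau]$ with density proportional to $e^{-t/\tau}$. Integrating the derivative of $e^{-t/\tau}T(t)$ gives

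$$
T(\tau)-e\,T(0)=(e-1)(\tau G-\mathbb 1)\,J. \tag{E1}
$$

The left side equals $(e^{\tau G}-e\mathbb 1)T(0)$. It is invertible because $e^{\tau G}$ is similar to a channel and so has spectral radius one. Hence $J$ is invertible for every model.

Put $\mathsf Y(M)=(\bar BA,\,B\bar A,\,T(\tau),\,J)$. The matrix $T(0)$ is the twirl of $\bar BA$. By Eq. (E1), $\mathsf D(M)$ is therefore a fixed rational function of $\mathsf Y(M)$, and this function is smooth near $\mathsf Y_0=\mathsf Y(M_0)$. It follows that

$$
|h_P(L)-h_{P,0}|\lesssim\|\mathsf Y(M)-\mathsf Y_0\|_2^{\hat\kappa} \tag{E2}
$$

for all models with $|h_P|\le H_*$. For small distances this follows from the modulus, and for the others from the bound on the target.

Each of the $K_n=4\cdot16^n$ entries of $\mathsf Y$ is the mean of a sign obtained from one shot. For entry $(R,Q)$, prepare a uniformly random element of a product eigenbasis of $Q$, measure $R$, and multiply the two eigenvalues. The required twirls and times are drawn afresh in each shot.

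For $N\ge K_n$, spend $\lfloor N/K_n\rfloor$ shots on each entry. Under every model, the vector $\hat{\mathsf Y}$ of sample means satisfies

$$
\mathbb E\|\hat{\mathsf Y}-\mathsf Y(M)\|_2^2\le v_N:=K_n/\lfloor N/K_n\rfloor.
$$

Retain the models with $|h_P|\le H_*$ and $\|\mathsf Y(M)-\hat{\mathsf Y}\|_2\le\sqrt{v_N/\alpha}$. Let $I_N$ be the smallest closed interval containing their targets, or $\{0\}$ if no model is retained. This rule is measurable because $\hat{\mathsf Y}$ takes finitely many values. Markov's inequality gives uniform validity.

Each retained model is within $\sqrt{v_N/\alpha}+\|\hat{\mathsf Y}-\mathsf Y_0\|_2$ of $\mathsf Y_0$. Equation (E2) and Jensen's inequality give

$$
\mathbb E_0|I_N|\lesssim\big(\sqrt{v_N/\alpha}+\sqrt{v_N}\big)^{\hat\kappa}\lesssim N^{-\hat\kappa/2}.\qquad\square
$$

### 2. Proof of Theorem 2(b)

Let $\|\mathsf D(M)-\mathsf D(M_0)\|_{\max}\le\delta\le1$, and put $S=\bar B_0^{-1}\bar B$. The triple

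$$
\begin{aligned}
L'&=SLS^{-1}=\bar B_0^{-1}G\bar B_0,\\
A'&=SA=\bar B_0^{-1}(\bar BA),\\
B'&=BS^{-1}=(B\bar A)(\bar B\bar A)^{-1}\bar B_0
\end{aligned} \tag{E3}
$$

gives the same probabilities as $M$. These formulas show that it differs from $(L_0,A_0,B_0)$ by $O(\delta)$.

Fix a control sequence of duration $T$, and let $\mathcal P'$ and $\mathcal P_0$ be its propagators under $L'$ and $L_0$. As in standard perturbation bounds for quantum Markov processes [20], Duhamel's formula gives

$$
\mathcal P'(T,0)-\mathcal P_0(T,0)=\int_0^T\mathcal P_0(T,t)\,(L'-L_0)\,\mathcal P'(t,0)\,dt.
$$

The map $\mathcal P'(t,0)$ is a channel conjugated by $S$, so it is uniformly bounded. If durations are bounded, the integral is therefore $O(\delta)$. If instead the reference is contracting, we use that $L'-L_0$ has traceless output. The integrand is then $O(\delta e^{-\lambda(T-t)})$, and the integral is again $O(\delta)$.

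Thus every outcome probability under $M$ is within $O(\delta)$ of its reference value, uniformly over settings. By the probability floor, one shot has relative entropy at most $\sum_j(p_j-p_{0,j})^2/\mu=O(\delta^2)$. The chain rule bounds the relative entropy of an adaptive $N$-shot record by $O(N\delta^2)$.

Choose $\delta=cN^{-1/2}$, with $c$ so small that Pinsker's inequality bounds the total variation by $(1-2\alpha)/2$. Choose $M$ with $|h_P(L)-h_{P,0}|\ge\hat\omega_P(\delta)/2$. For large $N$, this model satisfies $|h_P|\le H_*$. Under $M_0$, a uniformly valid interval then contains both targets with probability at least $(1-2\alpha)/2$. Therefore

$$
\mathbb E_0|I_N|\ge\frac{1-2\alpha}{4}\,\hat\omega_P(cN^{-1/2})\gtrsim N^{-\hat\kappa/2}.\qquad\square
$$

### 3. Proof of Corollary 1

All the listed references are mixing, so it suffices to show $\hat\kappa=\kappa>0$. Appendices B–D prove this for our constructions.

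At a regular reference with $\kappa=1$, equality follows from $\kappa\le\hat\kappa\le1$. At a regular reference with $\kappa=1/2$, Ref. [5, App. D] provides a compensable path with $g\asymp\theta$ and $\nu=O(\theta^2)$. The model in the proof of Lemma 2 then gives $\hat\kappa\le1/2$.

For the two-qubit reference with zero coupling, put $x=\log(z_{\{1,2\}}/z_{\{1\}})$ and $y=\log(z_{\{1,2\}}/z_{\{2\}})$. Equation (15) of Ref. [5], at $h_0=0$ and $k=1/100$, states that $L_z$ has

$$
h_{ZZ}=k\sinh y,\qquad \operatorname{Im}C_{XX,YY}=-\tfrac k2\sinh x,\qquad \operatorname{Re}C_{YI,XZ}=\tfrac k2(\cosh x-\cosh y).
$$

The labels $XX$ and $XZ$ have zero rate. Lemma 3 gives first $|x|\lesssim\sqrt\nu$ and then $y^2\lesssim\sqrt\nu$. Hence $g\lesssim\nu^{1/4}$. Reference [5, App. G4] shows that this reference is mixing and provides a compensable path with $g\asymp\theta$ and $\nu=O(\theta^4)$. Lemma 2 gives $\kappa=\hat\kappa=1/4$. □

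---

[1] E. Nielsen, J. K. Gamble, K. Rudinger, T. Scholten, K. Young, and R. Blume-Kohout, Gate set tomography, Quantum **5**, 557 (2021).

[2] S. Chen, Y. Liu, M. Otten, A. Seif, B. Fefferman, and L. Jiang, The learnability of Pauli noise, Nat. Commun. **14**, 52 (2023).

[3] S. T. Flammia, S. D. Sinha, and Y. Tong, Gauge freedom and efficient algorithms for Lindbladian learning (2026), arXiv:2609.35265.

[4] Z. Xu, G. Liu, and S. Chen, SPAM-robust learnability of quantum dynamics (2026), arXiv:2611.05561.

[5] Y. Pan, M. H. Tsai, H. Jiang, J. Chen, W. Zhang, I. Lyngaas, Y. Wang, and T. Liu, Precision limits of Hamiltonian learning for quantum processors under calibration uncertainty, Research Square preprint (2026), doi:10.21203/rs.3.rs-11695581/v1.

[6] J. Bochnak and J.-J. Risler, Sur les exposants de Łojasiewicz, Comment. Math. Helv. **50**, 493 (1975).

[7] A. Fekak, Exposants de Łojasiewicz pour les fonctions semi-algébriques, Ann. Polon. Math. **56**, 123 (1992).

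[8] S. Basu and A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications (2022), arXiv:2211.10034.

[9] J. Kollár, An effective Łojasiewicz inequality for real polynomials (1999), arXiv:math/9904161.

[10] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. **10**, 1228 (2000).

[11] M. Abrahamsen, A. Adamaszek, and T. Miltzow, The art gallery problem is $\exists\mathbb R$-complete, J. ACM **69**, 4 (2022).

[12] V. Gorini, A. Kossakowski, and E. C. G. Sudarshan, Completely positive dynamical semigroups of N-level systems, J. Math. Phys. **17**, 821 (1976).

[13] G. Lindblad, On the generators of quantum dynamical semigroups, Commun. Math. Phys. **48**, 119 (1976).

[14] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, Ann. Stat. **19**, 633 (1991).

[15] T. T. Cai and M. G. Low, An adaptation theory for nonparametric confidence intervals, Ann. Stat. **32**, 1805 (2004).

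[16] K. Yang and Y. Wu, Exact global minimax risk near nonidentification (2026), arXiv:2610.32546.

[17] T. Olsacher, T. Kraft, C. Kokail, B. Kraus, and P. Zoller, Hamiltonian and Liouvillian learning in weakly-dissipative quantum many-body systems, Quantum Sci. Technol. **10**, 015065 (2025).

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, Berlin, 1998).

[19] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, Cambridge, 1998).

[20] O. Szehr and M. M. Wolf, Perturbation bounds for quantum Markov processes and their fixed points, J. Math. Phys. **54**, 032203 (2013).
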